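\documentclass[journal,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title{Capacity Regions of the Gaussian Cognitive Interference Channel: Opposite-Sign Gains at High Power and an Open Set of Complex Gains at All Powers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the complex Gaussian cognitive interference channel at strong interference, $|a|>1$. Here $a$ is the gain from the cognitive transmitter to the primary receiver, $b$ is the other cross gain, and $P_1,P_2$ are the primary and cognitive powers. We derive a new outer bound and match it to the known inner bound that uses dirty paper coding with a free precoding coefficient. This gives the entire capacity region in three cases. The first is $63|1-ab|\le 64(1-|ab|)$, at all powers; these values of $ab$ include a complex neighborhood of $[0,1)$. The second is every $ab<0$, provided $P_1(1+P_2)\ge 2^{18}|a|^2$. The third is a sector of complex values of $ab$ around $(-\infty,1]$, provided $P_1(1+P_2)\ge 2^{22}|a|^2$. For all other gains with $|a|>1$, we determine the part of the capacity region where the cognitive rate exceeds a threshold that does not depend on the powers. Examples show that neither the power conditions nor the threshold can simply be dropped. The main tool is an extension of Costa's concavity of entropy power to indefinite changes of the signal-to-noise matrix.
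\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} the cognitive interference channel (CIC), two transmitter--receiver pairs share a medium, and the cognitive transmitter is given the primary message before transmission starts \cite{DMT}. The Gaussian CIC is solved when the cognitive user interferes weakly with the primary receiver \cite{JV,WVA}. At strong interference its capacity region is known to within one bit \cite{RTD}. It is known exactly in the very strong interference regime \cite{MYK}, in the primary-decodes-cognitive regime \cite{RTD}, and in a combination of the two \cite{RKG}. In each of these regimes the outer bound of \cite{MGKS} is tight.

The Gaussian cognitive Z-interference channel (GCZIC), whose cognitive receiver hears no interference, shows that this bound is not enough. The bound is tight for the GCZIC when the cross gain is close to one \cite{Jiang,RTD}. For very large gains the capacity region is smaller, and superposition coding achieves it, as shown by Vaezi and Vu \cite{VV} and by Rini, Tuninetti and Devroye \cite{RTDZ}. Vaezi and Vu also point out why converses of broadcast type fall short in general: their auxiliary variable may be correlated with the primary input at no cost, although the cognitive message is independent of that input.

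All of these exact results at strong interference restrict the powers. If the gains and the primary power are fixed, none of them gives the capacity region once the cognitive power is large. Here we give a converse that keeps the independence of the cognitive message and the primary codeword at the block level. It applies to fully connected channels, including those whose cross gains $a,b$ have opposite signs or mismatched phases. We assume $|a|>1$ throughout and make three contributions.

First, we prove that the entropy power of a two-dimensional Gaussian channel is concave along every indefinite direction of its signal-to-noise matrix. From this we derive an outer bound that touches the partial dirty paper coding (DPC) region whenever the best Gaussian input passes an explicit test.

Second, we obtain the entire capacity region at all powers when $63|1-ab|\le64(1-|ab|)$. We also obtain it for every $ab<0$ when $P_1(1+P_2)\ge2^{18}|a|^2$, and on an unbounded complex sector when $P_1(1+P_2)\ge2^{22}|a|^2$.

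Finally, for arbitrary complex gains with $ab\ne1$ and arbitrary powers, we obtain the capacity region above a cognitive rate that depends only on the gains. The strip that this leaves undetermined does not grow with the powers.

Section~\ref{sec:model} gives the model and the earlier results that we use. Section~\ref{sec:bounds} contains the bounds, and Section~\ref{sec:cap} the capacity theorems. Section~\ref{sec:sum} lists what is settled and what is not. The longer proofs are in the Appendix.

\section{Channel model, definitions, and existing results}\label{sec:model}

\subsection{Gaussian cognitive interference channel}
The channel is
\begin{equation}
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
\end{equation}
where $a,b\in\mathbb C$, $|a|>1$, and $Z_j\sim\mathcal{CN}(0,1)$. The messages $M_1,M_2$ are independent and uniform, and receiver $j$ wants $M_j$. The primary codeword $X_1^n$ is a function of $M_1$, and the cognitive codeword $X_2^n$ is a function of $(M_1,M_2)$. The inputs obey $\frac1n\sum_i\mathbb E|X_{ji}|^2\le P_j$ with $P_j>0$. We write $\mathcal C$ for the capacity region under vanishing average error probability. The GCZIC is the case $b=0$. Two uses of a real channel form one use of a complex channel, so our results hold for real channels with all rates halved.

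Logarithms are natural, $\zeta=ab$, and $\bar\lambda=1-\lambda$. A star denotes the conjugate transpose, $\preceq$ is the positive semidefinite order, and $\langle F,G\rangle=\tr(FG)$.

\begin{defn}
Let
\[
\mathcal L=\{z\in\mathbb C:63|1-z|\le64(1-|z|)\},\qquad
\mathcal K=\{z\in\mathbb C:127|z|\le128\re z\}.
\]
\end{defn}
\noindent The set $\mathcal L$ is convex. It contains $[0,1]$ and the disc $|z|\le1/127$, and its interior contains $[0,1)$. The set $\mathcal K$ is a convex cone with half-angle about $7^\circ$.

\subsection{Existing results at strong interference}
In this subsection we rotate phases so that $a>1$, which leaves $ab$ unchanged. By \cite{MGKS}, every pair in $\mathcal C$ satisfies
\begin{equation}\label{eq:SI}
R_2\le\log(1+p),\qquad R_1+R_2\le\log\Big(1+P_1+a^2P_2+2a\sqrt{P_1(P_2-p)}\Big)
\end{equation}
for some $p\in[0,P_2]$. This bound equals $\mathcal C$ under the very strong interference condition \cite{MYK}, \cite[Th.~II.3]{RTD}
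\begin{equation}\label{eq:VSI}
(|b|^2-1)P_1\ge(a^2-1)P_2+2|b-a|\sqrt{P_1P_2}.
\end{equation}
DPC with Costa's coefficient \cite{Costa83} achieves the corner point of \eqref{eq:SI} for a given $p$ if \cite{RTD,RKG}
\begin{equation}\label{eq:PDC}
|1-ab|^2P_1(1+p)\ge(a^2-1)\Big(1+p+\big|b\sqrt{P_1}+\sqrt{P_2-p}\big|^2\Big).
\end{equation}
For fixed $a,b,P_1$ and large $P_2$, condition \eqref{eq:VSI} fails, and \eqref{eq:PDC} fails for small $p$. If $|1-ab|^2P_1<a^2-1$, then \eqref{eq:PDC} fails for every $p$.

\section{Inner and outer bounds on the capacity of the Gaussian CIC}\label{sec:bounds}

\subsection{Partial dirty paper coding-based inner bound}
The inner bound is scheme (E) of \cite{RTD}.

\begin{lem}\label{lem:inner}
Let $\mathcal R$ be the set of nonnegative pairs that satisfy
\begin{align}
R_1&\le\log\Big(1+|\gamma|^2+\big|\sqrt{P_1}+a\rho-a\gamma\sqrt p\big|^2\Big),\label{eq:in1}\\
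R_2&\le\log\frac{1+p+|b\sqrt{P_1}+\rho|^2}{1+|\gamma|^2+|b\sqrt{P_1}+\rho-\gamma\sqrt p|^2},\label{eq:in2}\\
R_1+R_2&\le\log\Big(1+|a|^2p+\big|\sqrt{P_1}+a\rho\big|^2\Big)\label{eq:in3}
\end{align}
for some $\rho,\gamma\in\mathbb C$ with $p=P_2-|\rho|^2\ge0$. Then $\mathcal R\subseteq\mathcal C$.
\end{lem}

\noindent The scheme uses $X_1=\sqrt{P_1}S$, $X_2=\rho S+\sqrt pV$ and $U=V+\gamma S$, with $S,V$ independent $\mathcal{CN}(0,1)$. The codeword $U^n$ carries $M_2$ and is binned against $X_1^n$. Receiver 2 decodes $U^n$, and receiver 1 decodes $X_1^n$ jointly with $U^n$. The three bounds are $I(X_1;U,Y_1)$, $I(U;Y_2)-I(U;X_1)$ and $I(X_1,X_2;Y_1)$. The choice $\gamma=0$ is superposition coding. Since \eqref{eq:in2} and $R_2\ge0$ keep $\gamma$ bounded, $\mathcal R$ is closed.

\subsection{Optimality conditions for Gaussian inputs}
Fix $0<R<\log(1+P_2)$. It is convenient to optimize over a slightly larger family of inputs. Let $D,T,T'$ be independent $\mathcal{CN}(0,1)$, and put
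\[
\begin{pmatrix}X_1\\X_2\end{pmatrix}=A\begin{pmatrix}D\\T\end{pmatrix}+\begin{pmatrix}0\\\sqrt q\,T'\end{pmatrix},
\]
where $A\in\mathbb C^{2\times2}$ and $q\ge0$ give powers exactly $P_1,P_2$. Let $h_0=(1,0)$, $h_1=(1,a)$, $h_2=(b,1)$, and $(d_j,t_j)=h_jA$. Define
\[
E_0=|t_0|^2,\quad E_1=1+|t_1|^2+|a|^2q,\quad E_2=1+|t_2|^2+q,\quad S_j=E_j+|d_j|^2 .
\]
Thus $S_0,S_1,S_2$ are the variances of $X_1,Y_1,Y_2$, and $E_0,E_1,E_2$ are their variances given $D$. Set
\[
F_1=\log\frac{S_2E_0}{E_2S_0},\qquad F_2=\log\frac{S_2E_1}{E_2},\qquad F_3=\log S_1 .
\]
We call $(A,q)$ an \emph{$R$-optimal input} if it maximizes $\min\{F_2,F_3\}$ subject to $F_1\ge R$. The feasible set is compact, and it is nonempty because Costa's coefficient with $\rho=0$ gives $F_1=\log(1+P_2)$. Hence an $R$-optimal input exists.

A feasible input has $t_0\ne0$. With $\delta=|\det A|^2$, it also satisfies
\begin{equation}\label{eq:delta}
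R\le I(D;Y_2)-I(D;X_1)\le I(D;Y_2|X_1)=\log\Big(1+\frac{\delta}{(1+q)P_1}\Big),
\end{equation}
so $A$ is invertible. If $q=0$, it is an input of Lemma~\ref{lem:inner} with $U$ proportional to $D$, and the bounds \eqref{eq:in1}--\eqref{eq:in3} equal $F_2-F_1$, $F_1$ and $F_3$. Define the rank-one matrices
\[
G_j=\frac{(d_j,t_j)^*(d_j,t_j)}{E_j}=\begin{pmatrix}w_j&x_j\\x_j^*&r_j\end{pmatrix},\qquad j=0,1,2.
\]
Then $r_0=1$, $w_0=|x_0|^2$, and $e^{F_1}=(1+w_2)/(1+w_0)$. In particular $w_2>w_0$.

\begin{lem}\label{lem:kkt}
Every $R$-optimal input has $F_1=R$. There are $\lambda\in(0,1]$, $\mu\ge0$, $m'\ge0$, $m\in\mathbb R$ and a real diagonal matrix $N$ such that $qm'=0$, $\bar\lambda F_2+\mu F_3=(\bar\lambda+\mu)\min\{F_2,F_3\}$, and
\begin{gather}
\lambda G_0+\bar\lambda G_1-G_2=\diag(-m',m),\label{eq:K1}\\
\frac{G_2}{1+w_2}+\frac{\mu G_1}{1+w_1}-\frac{\lambda G_0}{1+w_0}+\diag(0,m)=A^*NA.\label{eq:K2}
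\end{gather}
Suppose $\lambda<1$. Then $0<m\le(1+q)/E_2$, and $w_1\ge w_2$ with equality if $\mu>0$. Moreover, the numbers
\[
\theta=\frac{E_2}{S_2},\qquad \psi=E_2\Big(\frac{\mu|a|^2}{S_1}+\frac{m|d_0|^2}{\delta}\Big),\qquad \xi=\psi+\theta\zeta,\qquad \chi=\xi+1-\zeta
\]
satisfy
\begin{equation}\label{eq:K3}
E_2m\,d_0^*d_1=\delta\xi,\qquad E_2m'\,t_0^*t_1=\delta\chi,\qquad E_2m'|t_0|^2\le\delta(1+\psi).
\end{equation}
\end{lem}

\noindent The proof is in Section~\ref{app:kkt}. For each $R$-optimal input we fix one such set of multipliers.

\subsection{An entropy power inequality along indefinite directions}
Let $(U,W^n)$ take finitely many values, with $W_i\in\mathbb C^2$. For a $2\times2$ matrix $\Gamma\succeq0$, let $Y_\Gamma^n$ have entries $\Gamma^{1/2}W_i+Z_i$, where the $Z_i$ are i.i.d. $\mathcal{CN}(0,I)$ and independent of $(U,W^n)$. Define
\[
f(\Gamma)=\frac1nI(W^n;Y_\Gamma^n|U),\qquad
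\Omega(\Gamma)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{Cov}(W_i\,|\,Y_\Gamma^n,U).
\]

\begin{lem}\label{lem:epi}
Let $\Gamma,\Gamma'\succeq0$ with $\det(\Gamma'-\Gamma)\le0$. Then $e^f$ is concave on the segment from $\Gamma$ to $\Gamma'$, and
\begin{equation}\label{eq:epi}
f(\Gamma')\le f(\Gamma)+\log\big(1+\langle\Gamma'-\Gamma,\Omega(\Gamma)\rangle\big).
\end{equation}
\end{lem}

\begin{proof}
For a real channel $Y=S^{1/2}X+Z$ with $S\succ0$, standard Gaussian noise, and $\Phi=\mathrm{Cov}(X|Y)$, it is known that
\[
dI(X;Y)=\tfrac12\tr(\mathbb E\Phi\,dS),\qquad d\,\mathbb E\Phi=-\mathbb E[\Phi\,dS\,\Phi];
\]
see \cite{PV} and \cite[Th.~2]{PP}. Apply these identities, for each value of $U$, to the $4n$ real coordinates of $\sqrt2\,W^n$. The first gives $df=\langle\Omega,d\Gamma\rangle$.

Suppose first that $\Gamma,\Gamma'\succ0$. Along the segment, the derivative $\dot S$ is the real form of $I_n\otimes(\Gamma'-\Gamma)$. It has at most $2n$ positive and at most $2n$ negative eigenvalues. The same is therefore true of the random matrix $\Phi^{1/2}\dot S\Phi^{1/2}$, whose eigenvalues we call $\nu_k$. The Cauchy--Schwarz inequality, applied to the positive and the negative ones separately, gives $(\sum_k\nu_k)^2\le2n\sum_k\nu_k^2$. Hence
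\[
\ddot f=-\frac1{2n}\mathbb E\sum_k\nu_k^2\le-\Big(\frac1{2n}\mathbb E\sum_k\nu_k\Big)^2=-\dot f^{\,2}.
\]
So $e^f$ is concave, and \eqref{eq:epi} is its tangent inequality. The singular case follows because $f$ and $\Omega$ are continuous on $\Gamma\succeq0$, by dominated convergence.
\end{proof}

When $\Gamma$ and $\Gamma'$ are multiples of the same rank-one matrix, this is Costa's inequality \cite{Costa85}. The Cauchy--Schwarz step follows Villani's proof of that inequality \cite{Villani}. Concavity of $f$ itself is known \cite{RPD}. What we need from Lemma~\ref{lem:epi} is that it compares any two scalar observations of $W^n$, even when neither is a degraded version of the other.

\subsection{A new outer bound}

\begin{defn}
An $R$-optimal input is \emph{regular} if $q=0$ and either $\lambda=1$, or else $x_1\ne0$ and the numbers
\[
\beta=\frac{x_0}{x_1},\qquad v=\frac{w_2-\bar\lambda w_1}{\lambda w_1}
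\]
satisfy $0<v\le1$ and $\beta/v\in\mathcal L$.
\end{defn}

\begin{thm}\label{thm:outer}
If an $R$-optimal input is regular, then every $(R_1,R_2)\in\mathcal C$ satisfies
\begin{equation}\label{eq:outer}
\lambda R_2+(\bar\lambda+\mu)(R_1+R_2)\le\lambda R+(\bar\lambda+\mu)\min\{F_2,F_3\}.
\end{equation}
Consequently, every point of $\mathcal C$ with $R_2=R$ belongs to $\mathcal R$.
\end{thm}

\noindent The proof is in Section~\ref{app:outer}. It introduces a fictitious receiver for which the chosen precoding coefficient is Costa's. At that receiver, the independence of $M_2$ and $X_1^n$ gives a sharp bound, which we then carry over to the true receivers. Building a converse from the optimality conditions of the Gaussian problem goes back to \cite{WSS}. Auxiliary receivers are developed in \cite{GN}, and related comparisons of error covariances with Gaussian ones appear in \cite{BPPS}.

The next lemma reduces regularity to a condition on $\xi/\chi$.

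\begin{lem}\label{lem:reg}
An $R$-optimal input with $\lambda=1$ is regular. If $\lambda<1$ and $\chi\ne0$, then $q=0$, $x_1\ne0$, $0<v\le1$, and $\beta/v=s\,\xi/\chi$ for some $s\in(0,1]$. In particular, the input is then regular if $\xi/\chi\in\mathcal L$.
\end{lem}

\begin{proof}
If $\lambda=1$, then $m'=w_2-w_0>0$, so $q=0$. Now let $\lambda<1$ and $\chi\ne0$. By \eqref{eq:K3}, $m'>0$ and $t_1\ne0$. Hence $q=0$, and $x_1\ne0$ because $w_1\ge w_2>0$. By \eqref{eq:K1}, $m'=\lambda(vw_1-w_0)$, so $v>0$. Also $v\le1$ since $w_2\le w_1$. Convexity of $|x|^2/w$ gives
\[
r_2=\frac{|\lambda x_0+\bar\lambda x_1|^2}{\lambda vw_1+\bar\lambda w_1}\le\frac{\lambda w_0}{vw_1}+\bar\lambda r_1 .
\]
Therefore $m=\lambda+\bar\lambda r_1-r_2\ge m'/(vw_1)$. By \eqref{eq:K3}, $\xi/\chi=\beta\,mw_1/m'$, so $s=m'/(mvw_1)$ works. The last claim holds because $\mathcal L$ is convex and contains $0$.
\end{proof}

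\section{Capacity of the Gaussian CIC at strong interference}\label{sec:cap}

The region $\mathcal C$ is convex and $R_2$ ranges over $[0,\log(1+P_2)]$ on it, while $\mathcal R$ is closed. It is therefore enough to treat points with $0<R_2<\log(1+P_2)$. By Theorem~\ref{thm:outer} and Lemma~\ref{lem:reg}, we only have to check that $R$-optimal inputs with $\lambda<1$ are regular.

For $\zeta\ne1$, put $\omega_0=1/(1-\zeta)$ and
\begin{equation}\label{eq:omega}
\omega=\chi\omega_0=1+\xi\omega_0=1-\theta+(\theta+\psi)\omega_0 .
\end{equation}
Here $0<\theta<1$ and $\psi\ge0$, and $\xi/\chi=1-1/\omega$ if $\omega\ne0$. Let $\ell(z)=\re z-\frac{63}{64}|z|$ and $\ell_0=\frac{127}{8192}$. The function $\ell$ is superadditive and positively homogeneous. Squaring shows that
\begin{equation}\label{eq:test}
z\ne0\ \text{ and }\ 1-1/z\in\mathcal L
\iff |z|-|z-1|\ge\tfrac{63}{64}
\iff \ell(z)\ge\ell_0 .
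\end{equation}
Thus the input is regular whenever $\omega$ satisfies \eqref{eq:test}.

\subsection{The entire capacity region}

\begin{thm}\label{thm:full}
Let $|a|>1$. Then $\mathcal C=\mathcal R$ in each of the following cases.
\begin{enumerate}
\item[(a)] $ab\in\mathcal L$, with arbitrary $P_1,P_2>0$.
\item[(b)] $ab$ is real and negative, and $P_1(1+P_2)\ge2^{18}|a|^2$.
\item[(c)] $1-ab\in\mathcal K$, and $P_1(1+P_2)\ge2^{22}|a|^2$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) If $\zeta=1$, then $\chi=\xi>0$ and $\xi/\chi=1\in\mathcal L$. Otherwise $\ell(\omega_0)\ge\ell_0$ by \eqref{eq:test}. Also $\ell(1)\ge\ell_0$, so
\[
\ell(\omega)\ge(1-\theta)\ell(1)+(\theta+\psi)\ell(\omega_0)\ge\ell_0 .
\]

(b), (c) Put $k=1$ in case (b) and $k=2$ in case (c). We assume that some $R$-optimal input is not regular, and show that $P_1(1+P_2)<2^{18}k^4|a|^2$. By the above, $\ell(\omega)<\ell_0$ and $\ell(\omega_0)<\ell_0$.

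Both $\omega_0$ and $\omega$ are nonzero elements of $\mathcal K$, and $\ell(z)\ge|z|/128$ on $\mathcal K$. Hence $|\omega|,|\omega_0|<127/64$, and so $\re(1-\zeta)>1/2$. In case (b) we have moreover $1-\zeta>1$ and $0<\omega<1$. Also $\ell(\omega)\ge\ell(1-\theta)=(1-\theta)/64$. Together these give
\begin{equation}\label{eq:fail}
\theta>\frac1{128},\qquad \re(1-\zeta)\ge\frac1k,\qquad \frac{|\omega|}{\min\{1,\re\omega\}}\le k .
\end{equation}
Let $\varrho=|1-\zeta|$. Then $\varrho\ge1/k$ and $|\zeta|\le\varrho$.

Lemma~\ref{lem:reg} applies because $\chi\ne0$. It gives $q=0$, hence $E_2m\le1$, and
\[
\Big(\frac{d_0t_1}{d_1t_0}\Big)^*=r_1\beta=s\Lambda,\qquad \Lambda=\xi/\chi,
\]
for some $s\in(0,1]$. Here $\Lambda\ne0$, since $\Lambda\notin\mathcal L$. From $a\det A=d_0t_1-d_1t_0$ we get $|a|^2\delta=|d_1t_0|^2|1-s\Lambda|^2$. Substituting this in the first identity of \eqref{eq:K3} yields
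\[
|\xi|\,|t_0t_1|\,|1-s\Lambda|^2=|a|^2E_2m\,s|\Lambda|\le|a|^2s|\Lambda| .
\]
Now $|\xi/\Lambda|=\varrho|\omega|$ and $1-s\Lambda=(s+(1-s)\omega)/\omega$. The real part of $s+(1-s)\omega$ is at least $s$ and at least $\min\{1,\re\omega\}$. So \eqref{eq:fail} gives
\begin{equation}\label{eq:t0t1}
\frac{\varrho\,|t_0t_1|}{|a|^2}\le\frac{s|\omega|}{|s+(1-s)\omega|^2}\le k .
\end{equation}
Next, $\re\chi=\psi+\theta+(1-\theta)\re(1-\zeta)\ge(1+\psi)/k$. The last two relations in \eqref{eq:K3} then give $|t_0|\le k|t_1|$, and hence
\begin{equation}\label{eq:t0}
\varrho\,|t_0|^2/|a|^2\le k^2 .
\end{equation}

It remains to bound the powers. We have $\theta P_1=|t_0|^2(1+w_0)/(1+w_2)\le|t_0|^2$. Since $X_2+Z_2=Y_2-bX_1$ and $at_2=t_1-(1-\zeta)t_0$,
\[
\sqrt{\theta(1+P_2)}\le\sqrt{\theta S_2}+|b|\sqrt{\theta P_1}\le1+|t_2|+|bt_0|\le1+\frac{|t_1|+2\varrho|t_0|}{|a|}.
\]
Using \eqref{eq:t0t1} and \eqref{eq:t0},
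\[
\frac{\theta\sqrt{P_1(1+P_2)}}{|a|}\le\frac{|t_0|}{|a|}+\frac{|t_0t_1|}{|a|^2}+\frac{2\varrho|t_0|^2}{|a|^2}\le k^{3/2}+k^2+2k^2\le4k^2 .
\]
As $\theta>2^{-7}$, we conclude that $P_1(1+P_2)<2^{18}k^4|a|^2$.
\end{proof}

\subsection{Arbitrary gains above a fixed cognitive rate}

\begin{thm}\label{thm:thr}
Let $|a|>1$ and $ab\ne1$, and define
\[
R^\star=\log\max\Big\{2^{14}\frac{|a|^2}{|a|^2-1},\ 2^{8}\frac{1+|ab|}{|1-ab|}\Big\}.
\]
For all $P_1,P_2>0$, a pair with $R_2>R^\star$ belongs to $\mathcal C$ if and only if it belongs to $\mathcal R$.
\end{thm}

\noindent The excluded case $ab=1$ is covered by Theorem~\ref{thm:full}(a).

\begin{proof}
Take an $R$-optimal input with $R>R^\star$ and $\lambda<1$.

Suppose $\mu=0$. Then $\psi\le(1+q)P_1/\delta\le1/(e^R-1)$ by \eqref{eq:delta}, and $\theta=1/(1+w_2)\le e^{-R}$. Hence
\[
|\omega-1|=\frac{|\xi|}{|1-\zeta|}\le\frac{1+|\zeta|}{(e^R-1)|1-\zeta|}\le\frac1{128},
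\]
and $\omega$ satisfies the middle condition in \eqref{eq:test}.

Suppose $\mu>0$. Then $w_1=w_2$, so $v=1$, $m'=\lambda(w_2-w_0)>0$ and $q=0$. Let $\epsilon=\sqrt{w_0/w_2}$. Then $\epsilon\le e^{-R/2}\le\sqrt{1-|a|^{-2}}/128$. Divide the identity $|a|\,|d_0t_2-d_2t_0|=|d_0t_1-d_1t_0|$ by $|t_0|\sqrt{w_2}$ and use the triangle inequality to get
\[
|a|\big(\sqrt{E_2}-\epsilon|t_2|\big)\le\sqrt{E_1}+\epsilon|t_1| .
\]
With $\epsilon=\tanh\alpha$ and $|t_j|=\sinh\alpha_j$, this reads $|a|\cosh(\alpha_2-\alpha)\le\cosh(\alpha_1+\alpha)$. Therefore
\[
\sqrt{1-|a|^{-2}}\le\tanh(\alpha_1+\alpha)\le\sqrt{r_1}+\epsilon .
\]
It follows that $r_1>0$ and $|\beta|=\epsilon/\sqrt{r_1}\le1/127$. So the input is regular.
\end{proof}

\subsection{Limits of the coding schemes}
Some restrictions of the kind used in Theorems~\ref{thm:full} and~\ref{thm:thr} are necessary.

\begin{prop}
Let $a>1$.
\begin{enumerate}
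\item[(a)] If $|b|>1$, there are powers for which $\mathcal C\ne\mathcal R$.
\item[(b)] If $b=a$ and $P_1\ge P_2$, then $\mathcal C\setminus\mathcal R$ contains a point with $R_2=\log(1+p)$ for every $0<p\le\min\{P_2,1/(a^2-1)\}$.
\end{enumerate}
\end{prop}

\begin{proof}
Under \eqref{eq:VSI}, the corner point of \eqref{eq:SI} lies in $\mathcal C$ for every $p>0$. Suppose that it lies in $\mathcal R$. The right side of \eqref{eq:in2} is at most $\log(1+P_2-|\rho|^2)$, with equality only for Costa's coefficient. Together with \eqref{eq:in3}, this forces $\rho=\sqrt{P_2-p}$ and $\gamma=\sqrt p\,(b\sqrt{P_1}+\rho)/(1+p)$. For these values, \eqref{eq:in1} at the corner point reduces to \eqref{eq:PDC}.

For (a), choose $P_1$ with $|1-ab|^2P_1<a^2-1$, so that \eqref{eq:PDC} fails, and then $P_2$ small enough for \eqref{eq:VSI}. In (b), condition \eqref{eq:VSI} holds, and \eqref{eq:PDC} requires $(a^2-1)(1+p)>a^2$.
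\end{proof}

Part (a) shows that the power condition in Theorem~\ref{thm:full}(b) cannot be removed. For $b=a$ we have $R^\star=\log(2^{14}a^2/(a^2-1))$. By part (b), this is within $14$ bits of the smallest threshold that is valid at all powers, and that threshold is unbounded as $a\to1$.

\begin{rem}
For the GCZIC, \cite[Th.~3]{VV} states that superposition coding ($\gamma=0$) achieves capacity for all $|a|\ge\sqrt{1+P_1}$. This does not hold when $|a|<\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}$. To see why, take $a>0$ and choose $0<\rho<\sqrt{P_2}$ with $a^2<1+P_1+2a\rho\sqrt{P_1}$. At $\gamma=0$, the sum of the bounds \eqref{eq:in1} and \eqref{eq:in2} strictly exceeds \eqref{eq:in3}. A small $\gamma>0$ therefore gives a larger $R_2$ at the same sum rate. With $\gamma=0$, a larger $R_2$ needs a smaller $|\rho|$, which lowers the sum rate. The result for larger gains, \cite[Cor.~4]{VV} and \cite{RTDZ}, is not affected.
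\end{rem}

\section{Summary}\label{sec:sum}
Table~\ref{tab} lists the results next to the earlier ones. In the cases proved here, one dirty paper codeword with an optimized coefficient achieves capacity, without rate splitting or time sharing. We have not optimized the numerical constants.

The Gaussian CIC is not solved in full. For parameters outside Theorem~\ref{thm:full} and the earlier regimes, the part of the region with $R_2\le R^\star$ remains open.

\begin{table}[!t]
\renewcommand{\arraystretch}{1.3}
\caption{Capacity results for the Gaussian CIC ($|a|>1$ except in the first row)}\label{tab}
\centering
\begin{tabular}{|c|c|c|c|}
\hline
\bfseries Gains & \bfseries Further condition & \bfseries Part determined & \bfseries Reference\\
\hline\hline
$|a|\le1$ & none & entire region & \cite{JV,WVA}\\ \hline
any & \eqref{eq:VSI}, or \eqref{eq:PDC} for all $p$, or a combination & entire region & \cite{MYK,RTD,RKG}\\ \hline
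$b=0$ & $|a|\ge\sqrt{P_1P_2}+\sqrt{1+P_1+P_1P_2}$ & entire region & \cite{VV,RTDZ}\\ \hline
$ab\in\mathcal L$ & none & entire region & Theorem~\ref{thm:full}(a)\\ \hline
$ab<0$ & $P_1(1+P_2)\ge2^{18}|a|^2$ & entire region & Theorem~\ref{thm:full}(b)\\ \hline
$1-ab\in\mathcal K$ & $P_1(1+P_2)\ge2^{22}|a|^2$ & entire region & Theorem~\ref{thm:full}(c)\\ \hline
$ab\ne1$ & none & $R_2>R^\star$ & Theorem~\ref{thm:thr}\\ \hline
\end{tabular}
\end{table}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}
We maximize $y$ subject to $F_1\ge R$, $F_2\ge y$, $F_3\ge y$, $q\ge0$ and the two power equalities. In the Fritz John conditions, let $\lambda_1,\lambda_2,\mu\ge0$ be the multipliers of the first three constraints, and let the diagonal matrix $N$ hold those of the power equalities. The multiplier of the objective equals $\lambda_2+\mu$.

If $\lambda_1=\lambda_2=0$, stationarity in $A$ gives $(\mu h_1^*h_1/S_1-N)A=0$. Since $A$ is invertible and $a\ne0$, this forces $\mu=0$ and $N=0$. Then all multipliers vanish, which is excluded. So we may normalize $\lambda_1=\lambda$ and $\lambda_2=\bar\lambda$. Complementary slackness gives the stated identity for $\bar\lambda F_2+\mu F_3$. Since $F_3-F_2=\log\frac{1+w_1}{1+w_2}$, it also gives $w_1\ge w_2$ when $\lambda<1$, with equality if in addition $\mu>0$.

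Let $\mathbf e_1,\mathbf e_2$ be the unit vectors, and put
\[
Q=\frac{h_2^*h_2}{S_2}+\frac{\mu h_1^*h_1}{S_1}-\frac{\lambda h_0^*h_0}{S_0}-N,\qquad
H=\frac{\lambda h_0^*h_0}{E_0}+\frac{\bar\lambda h_1^*h_1}{E_1}-\frac{h_2^*h_2}{E_2}.
\]
Stationarity in the columns of $A$ reads $QA\mathbf e_1=0$ and $(Q+H)A\mathbf e_2=0$. These matrices are Hermitian, so
\begin{equation}\label{eq:QH}
A^*QA=\diag(0,-m),\qquad A^*(Q+H)A=\diag(-m',0)
\end{equation}
for real $m,m'$. This gives \eqref{eq:K1} and \eqref{eq:K2}. With $\mathbf k=(a,-1)^{\top}$ we have
\begin{equation}\label{eq:inv}
A^{-1}\mathbf e_2=\frac{(-t_0,d_0)^{\top}}{\det A},\qquad A^{-1}\mathbf k=\frac{(t_1,-d_1)^{\top}}{\det A}.
\end{equation}
The derivative of the Lagrangian in $q$ is $(Q+H)_{22}=-m'|t_0|^2/\delta$. It is nonpositive, and zero if $q>0$. Hence $m'\ge0$ and $qm'=0$.

Suppose $\lambda=0$. Then $0\le m'=w_2-w_1\le0$ and $x_1=x_2$, so $G_1=G_2$. Thus $h_1^*h_1/E_1=h_2^*h_2/E_2$, which gives $E_1=|a|^2E_2$. The equality $r_1=r_2$ then gives $1+|a|^2q=|a|^2(1+q)$, contrary to $|a|>1$. So $\lambda>0$, and therefore $F_1=R$.

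Now let $\lambda<1$. The matrix $\lambda G_0+\bar\lambda G_1$ is positive definite and $G_2$ is singular, so \eqref{eq:K1} and $m'\ge0$ force $m>0$. Also $m=\lambda+\bar\lambda r_1-r_2\le1-r_2=(1+q)/E_2$.

Finally, compute $\mathbf e_2^*Q(\mathbf k+\mathbf e_2)$, $\mathbf e_2^*H\mathbf k$ and $\mathbf e_2^*H\mathbf e_2$ once from the definitions and once from \eqref{eq:QH} and \eqref{eq:inv}. Using $\mathbf k+\mathbf e_2=a\mathbf e_1$ and $h_1\mathbf k=0$, we get
\begin{gather*}
\frac{\zeta}{S_2}+\frac{\mu|a|^2}{S_1}=\frac{m\,d_0^*(d_1-d_0)}{\delta},\qquad
\frac{1-\zeta}{E_2}=\frac{m't_0^*t_1-m\,d_0^*d_1}{\delta},\\
\frac{\bar\lambda|a|^2}{E_1}-\frac1{E_2}=\frac{m|d_0|^2-m'|t_0|^2}{\delta}.
\end{gather*}
These give the three relations in \eqref{eq:K3}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:outer}}\label{app:outer}
Fix a regular input and an arbitrary code of length $n$. By appending one channel use with constant inputs, we may assume that the code meets both power constraints with equality. Write the codewords in the coordinates of the regular input:
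\[
W_i=\begin{pmatrix}D_i\\T_i\end{pmatrix}=A^{-1}\begin{pmatrix}X_{1i}\\X_{2i}\end{pmatrix},\qquad \Sigma=\frac1n\sum_i\mathbb E\,W_iW_i^* .
\]
Define $f$ and $\Omega$ as in Lemma~\ref{lem:epi}, with $U=M_2$.

\subsubsection{A family of receivers}
Let $\mathsf D=\diag(1,0)$ and $\mathsf T=\diag(0,1)$. Let $\mathcal G$ be the convex set of matrices $G=\left(\begin{smallmatrix}w&x\\x^*&r\end{smallmatrix}\right)\succeq0$ with $r<1$. To $G\in\mathcal G$ we attach the receiver $Y_\Gamma^n$, where
\[
\Gamma=G+\frac{G\mathsf TG}{1-r}=G\Pi,\qquad \Pi=(I-\mathsf TG)^{-1}=I+\mathsf T\Gamma .
\]
Then $d\Gamma=\Pi^*\,dG\,\Pi$, so $G\preceq G'$ implies $\Gamma\preceq\Gamma'$. If $G$ is singular, then $\Gamma=G/(1-r)$. Since $q=0$, the receivers attached to $G_1,G_2$ are equivalent to $Y_1^n,Y_2^n$. Direct calculation gives
\begin{equation}\label{eq:ids}
1+\Gamma_{22}=\frac1{1-r},\qquad \det(I+\Gamma)=\frac{1+w}{1-r},\qquad \Gamma(I+\Gamma)^{-1}=B(G)+r\mathsf T,
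\end{equation}
where $B(G)=\mathsf D-(1,-x)^*(1,-x)/(1+w)$. For singular $G$, including $G_0$, we have $B(G)=G/(1+w)-r\mathsf T$. Define
\begin{align*}
\Psi(G)&=\log(1+w)+\langle B(G),\Sigma-I\rangle,\\
\iota(G)&=\tfrac1nI(M_2;Y_\Gamma^n)-\Psi(G)+\Psi(G_0),\\
\varphi(G)&=f(\Gamma)+\log(1-r)-r(\Sigma_{22}-1).
\end{align*}
The functions $\iota$ and $\varphi$ compare the code with the Gaussian input, after a linear correction for second moments. From $df=\langle\Omega,d\Gamma\rangle$ we get $d\varphi=\langle dG,\Delta(G)\rangle$, with
\[
\Delta(G)=\Pi\,\Omega(\Gamma)\,\Pi^*-(\Gamma_{22}+\Sigma_{22})\mathsf T .
\]

\begin{lem}\label{lem:prop}
For $G,G'\in\mathcal G$ the following hold.
\begin{enumerate}
\item[(i)] If $G\preceq G'$, then $\Delta(G)\succeq\Delta(G')$.
\item[(ii)] $\Delta_{11}\ge0\ge\Delta_{22}$. Thus $\varphi$ is nondecreasing in $w$ and nonincreasing in $r$.
\item[(iii)] If $G\preceq G'$, then $\iota(G')+\varphi(G')\le\iota(G)+\varphi(G)$.
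\item[(iv)] For fixed $w$ and $x$, the function $\iota$ is nondecreasing in $r$.
\item[(v)] If $G$ is singular and $x=x_0$, then $\iota(G)\le0$.
\item[(vi)] If $G$ and $G'$ are singular, then
\[
\varphi(G')-\varphi(G)\le\Big\langle G'-G-\frac{\det(G'-G)}{1-r}\mathsf D,\ \Delta(G)\Big\rangle .
\]
\end{enumerate}
\end{lem}

\begin{proof}
(i) The receiver is equivalent to $(\Gamma W_i+V_i)_i$ with independent $V_i\sim\mathcal{CN}(0,\Gamma)$. The vector $\Pi W_i$ differs from $W_i-\mathsf TV_i$ by an observed quantity. So $\Pi\Omega\Pi^*$ is the average error covariance in estimating $W_i-\mathsf TV_i$ from the observation and $M_2$.

The receiver $\Gamma'$ is equivalent to this observation together with a second one, with matrix $\Gamma'-\Gamma$ and independent noise $V_i'$. For it, the vector to be estimated is $W_i-\mathsf TV_i-\mathsf TV_i'$. Ignoring the second observation can only increase the error covariance. Hence $\Pi'\Omega(\Gamma')\Pi'^*\preceq\Pi\Omega(\Gamma)\Pi^*+(\Gamma'_{22}-\Gamma_{22})\mathsf T$, which is (i).

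(ii) Clearly $\Delta_{11}\ge0$. By (i), $\Delta(G)_{22}\le\Delta(0)_{22}=\Omega(0)_{22}-\Sigma_{22}\le0$.

(iii) By \eqref{eq:ids},
\[
\Psi(G_0)-\iota(G)-\varphi(G)=\log\det(I+\Gamma)+\langle\Gamma(I+\Gamma)^{-1},\Sigma-I\rangle-\tfrac1nI(W^n;Y_\Gamma^n).
\]
The right side is $1/n$ times the relative entropy between the law of $Y_\Gamma^n$ and the law that it would have for i.i.d. $\mathcal{CN}(0,I)$ inputs $W_i$. Since $Y_\Gamma^n$ is a degraded version of $Y_{\Gamma'}^n$, data processing gives (iii).

(iv) The mutual information is nondecreasing in $G$, and $\Psi$ does not depend on $r$.

(v) We have $X_{1i}=t_0(x_0^*D_i+T_i)$. If $w=0$, then $x_0=0$, the receiver sees only $X_1^n$ in noise, and $\iota(G)=0$. Otherwise $w>wr=w_0$, and the receiver is equivalent to $(wD_i+x_0T_i)/\sqrt{w-w_0}$ in unit noise. Moreover,
\[
wD_i+x_0T_i=c\,(D_i-x_0T_i)+(1+c)\,x_0X_{1i}/t_0,\qquad c=\frac{w-w_0}{1+w_0}.
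\]
Define $u$ by $\frac1n\sum_i\mathbb E|D_i-x_0T_i|^2=(1+w_0)u$. Because $M_2$ and $X_1^n$ are independent,
\[
\tfrac1nI(M_2;Y_\Gamma^n)\le\tfrac1nI(M_2;Y_\Gamma^n|X_1^n)\le\log(1+cu)\le\log(1+c)+\frac{c\,(u-1)}{1+c}.
\]
The last expression equals $\Psi(G)-\Psi(G_0)$.

(vi) Both $\Gamma$ and $\Gamma'$ are singular and positive semidefinite, so $\det(\Gamma'-\Gamma)\le0$. Apply \eqref{eq:epi}, and bound the logarithm by its tangent at $(1-r)/(1-r')$. This gives
\[
\varphi(G')-\varphi(G)\le\frac{1-r'}{1-r}\langle\Gamma'-\Gamma,\Omega(\Gamma)\rangle-(r'-r)(\Gamma_{22}+\Sigma_{22}).
\]
Multiplying out, with $wr=|x|^2$ and $w'r'=|x'|^2$, shows that
\[
\frac{1-r'}{1-r}(I-G\mathsf T)(\Gamma'-\Gamma)(I-\mathsf TG)=G'-G+\frac{w'r+wr'-2\re(x'x^*)}{1-r}\,\mathsf D .
\]
The last numerator is $-\det(G'-G)$. Since $I-\mathsf TG=\Pi^{-1}$, (vi) follows.
\end{proof}

\subsubsection{The main inequality}
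We claim that
\begin{equation}\label{eq:main}
\lambda\,\iota(G_2)+\bar\lambda\big(\varphi(G_1)-\varphi(G_2)\big)\le0 .
\end{equation}
Roman numerals below refer to Lemma~\ref{lem:prop}. If $\lambda=1$, then $x_2=x_0$ by \eqref{eq:K1}, and \eqref{eq:main} is (v).

Let $\lambda<1$. When $x_j\ne0$, write $[\alpha_1,\alpha_2,\alpha_3]_j$ for the Hermitian matrix with entries $w=\alpha_1w_j$, $x=\alpha_2x_j$ and $r=\alpha_3r_j$. It is positive semidefinite exactly when $\alpha_1,\alpha_3\ge0$ and $\alpha_1\alpha_3\ge|\alpha_2|^2$. Put
\[
y=|1-\beta|,\quad \eta=|\beta|+y-1,\quad \sigma=v-|\beta|,\quad \hat w=\bar\lambda+\lambda v,\quad \hat x=\bar\lambda+\lambda\beta .
\]
By \eqref{eq:K1}, $G_2=[\hat w,\hat x,|\hat x|^2/\hat w]_1$. Since $\beta/v\in\mathcal L$, we have $y\le1-v+|v-\beta|\le1-v+\frac{64}{63}\sigma$. Hence
\begin{equation}\label{eq:eta}
0\le\eta\le\sigma/63 .
\end{equation}

\emph{Case 1: $\lambda\sigma\ge2\eta$.} Let $\kappa=(|\beta|+\bar\lambda y)/\hat w>0$. Its numerator equals $\hat w-\lambda\sigma+\bar\lambda\eta\le\hat w-\eta$, and $\hat w\le1$. So $\kappa\le1-\eta$, and $\kappa(1+\eta)\le1$. Define the singular positive semidefinite matrices
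\[
J=[\,|\beta|/\kappa,\ \beta,\ \kappa|\beta|\,]_1,\qquad \Theta=[\,y/\kappa,\ 1-\beta,\ \kappa y\,]_1,
\]
and put $K=J+\bar\lambda\Theta$ and $L=J+\Theta=[(1+\eta)/\kappa,1,\kappa(1+\eta)]_1$. Then $J\preceq K\preceq L$, and all three lie in $\mathcal G$.

The matrix $K$ has the same entries $w,x$ as the singular matrix $G_2$, so its entry $r$ is at least $r_2$. By (iv), (iii) and (v),
\[
\iota(G_2)\le\iota(K)\le\varphi(J)-\varphi(K).
\]
By (ii), $\varphi(G_2)\ge\varphi(K)$ and $\varphi(G_1)\le\varphi(L)$. So the left side of \eqref{eq:main} is at most $\lambda\varphi(J)+\bar\lambda\varphi(L)-\varphi(K)$. This is nonpositive, because $K=\lambda J+\bar\lambda L$ and (i) makes $\varphi$ concave in the direction $\Theta\succeq0$.

\emph{Case 2: $\lambda\sigma<2\eta$.} By \eqref{eq:eta}, $\sigma>0$ and $\lambda<2/63$. Hence $|\beta|<1$, $0<|\hat x|\le1$, and $u:=\sigma/y\in(0,1]$. Put
\[
z=\frac{x_0}{x_2}=\frac{\beta}{\hat x},\qquad h=1-|z|,\qquad g=\frac{\bar\lambda}{\lambda}\Big(\frac{r_1}{r_2}-1\Big).
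\]
We first estimate these numbers. We have $|1-z|=\bar\lambda y/|\hat x|$ and $h|\hat x|\ge1-\lambda y-|\beta|=\bar\lambda y-\eta$. So $h/|1-z|\ge1-u/61>0$. Define $\epsilon\ge0$ by $|1-z|^2=(1+\epsilon)h^2$. By convexity in $u$,
\[
\epsilon\le(1-u/61)^{-2}-1\le\tfrac{121}{3600}\,u\le u/29 .
\]
Next, $\hat w-|\hat x|^2=\lambda(v-|\beta|^2+\bar\lambda y^2)$ and $|\hat x|\le|\beta|+\bar\lambda y$. Therefore
\[
\frac gh\ge\frac{g}{|1-z|}=\frac{v-|\beta|^2+\bar\lambda y^2}{y|\hat x|}\ge1+\frac{v-|\beta|(1+\eta)}{y|\hat x|}\ge1+\frac{\sigma-\eta}{y}\ge1+\frac{62}{63}u .
\]
Since $8\epsilon/(1-15\epsilon)\le4u/7$, the number $\tau=g/h-1$ satisfies
\begin{equation}\label{eq:tau}
\tau\ge\frac{8\epsilon}{1-15\epsilon},\qquad\text{with }\ \epsilon\le\frac1{29}.
\end{equation}
We also use, for $0\le s\le1$, the relation
\begin{equation}\label{eq:sz}
|s-z|^2=(s-|z|)^2+s\epsilon h^2\le(s-|z|)^2+\epsilon h^2 .
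\end{equation}

Let $s=1-h/3$, and define four receivers:
\[
J=[\,|z|,z,|z|\,]_2,\quad K=sG_2,\quad K'=K+[0,0,\tfrac32\epsilon h]_2,\quad L=G_2+[2\epsilon h,0,0]_2 .
\]
By \eqref{eq:sz}, $K'-J=[\frac23h,\ s-z,\ \frac23h+\frac32\epsilon h]_2\succeq0$. Since $\epsilon\le1/18$, also $L-K'=h[\frac13+2\epsilon,\ \frac13,\ \frac13-\frac32\epsilon]_2\succeq0$. All four matrices therefore lie in $\mathcal G$.

Apply (iii) to $K\preceq G_2$, (iv) to $K$ and $K'$, (iii) to $J\preceq K'$, and (v) to $J$. This gives
\[
\iota(G_2)\le\varphi(J)-\varphi(K')+\varphi(K)-\varphi(G_2).
\]
By (ii), (i) and $K\preceq K'\preceq L$,
\[
\varphi(G_2)\le\varphi(L)\le\varphi(K')+\langle L-K',\Delta(K)\rangle .
\]
By \eqref{eq:sz}, $-\det(J-K)\le w_2\epsilon h^2$, and $1-sr_2\ge h/3$. So (vi) and (ii) give
\[
\varphi(J)\le\varphi(K)+\langle J-K+[3\epsilon h,0,0]_2,\ \Delta(K)\rangle .
\]
Combining the last three displays,
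\begin{equation}\label{eq:step}
\iota(G_2)\le2\big(\varphi(K)-\varphi(G_2)\big)-\big\langle[\,h(\tfrac13-5\epsilon),\ 1-\tfrac23h-z,\ h(\tfrac13+\tfrac32\epsilon)\,]_2,\ \Delta(K)\big\rangle .
\end{equation}
Since $\tau\ge\frac32\epsilon$ and $\Delta_{22}\le0$, this remains true if the bracketed matrix is replaced by
\[
\Theta=[\,h(\tfrac13-5\epsilon),\ 1-\tfrac23h-z,\ h(\tfrac13+\tau)\,]_2 .
\]
By \eqref{eq:tau}, $(\frac13-5\epsilon)(\frac13+\tau)\ge\frac19+\epsilon$, so \eqref{eq:sz} gives $\Theta\succeq0$. By (i), therefore, $\langle\Theta,\Delta(K)\rangle\ge\langle\Theta,\Delta(G_2)\rangle$. Also by (i), $\varphi(G_2)-\varphi(K)\ge\langle G_2-K,\Delta(G_2)\rangle$. Thus \eqref{eq:step} yields
\begin{equation}\label{eq:half}
\iota(G_2)\le-\langle\Theta',\Delta(G_2)\rangle,\qquad \Theta'=\Theta+2(G_2-K)=[\,h(1-5\epsilon),\ 1-z,\ g\,]_2\succeq0 .
\end{equation}

Finally, let $\tilde G=G_2+(\lambda/\bar\lambda)\Theta'\succeq G_2$. By \eqref{eq:K1} and the definition of $g$, it has the same entries $x,r$ as the singular matrix $G_1$. So its entry $w$ is at least $w_1$. By (ii) and (i),
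\[
\varphi(G_1)-\varphi(G_2)\le\varphi(\tilde G)-\varphi(G_2)\le\frac{\lambda}{\bar\lambda}\langle\Theta',\Delta(G_2)\rangle .
\]
Together with \eqref{eq:half}, this proves \eqref{eq:main}.

\subsubsection{Bounding the rates}
Take a sequence of codes with rates $(R_1,R_2)$ and vanishing error probability. Let $I_j=\frac1nI(W^n;Y_j^n)$ and $f_j=\frac1nI(W^n;Y_j^n|M_2)$. Because $|a|>1$, receiver 1 can simulate $Y_2^n$ after decoding $M_1$, and so it can decode $M_2$ as well. Fano's inequality gives, up to terms that vanish,
\[
R_2\le\tfrac1nI(M_2;Y_2^n),\qquad R_1+R_2\le I_2+f_1-f_2,\qquad R_1+R_2\le I_1 .
\]
By the definitions of $\iota$ and $\varphi$,
\begin{align*}
\tfrac1nI(M_2;Y_2^n)&=\iota(G_2)+F_1+\Big\langle\frac{G_2}{1+w_2}-\frac{G_0}{1+w_0}+(1-r_2)\mathsf T,\ \Sigma-I\Big\rangle,\\
f_1-f_2&=\varphi(G_1)-\varphi(G_2)+\log\frac{E_1}{E_2}+\langle(r_1-r_2)\mathsf T,\ \Sigma-I\rangle .
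\end{align*}
The maximum entropy bound and concavity of the logarithm give
\[
I_j\le\log S_j+\Big\langle\frac{G_j}{1+w_j},\ \Sigma-I\Big\rangle .
\]
Add the three rate inequalities with weights $\lambda,\bar\lambda,\mu$. By \eqref{eq:main}, the terms in $\iota$ and $\varphi$ have a nonpositive sum. By \eqref{eq:K2} and $m=\lambda+\bar\lambda r_1-r_2$, the terms in $\Sigma-I$ sum to
\[
\langle A^*NA,\Sigma-I\rangle=\langle N,A\Sigma A^*-AA^*\rangle=0,
\]
because $N$ is diagonal and both inputs have powers exactly $P_1,P_2$. What remains is $\lambda F_1+\bar\lambda F_2+\mu F_3$. By Lemma~\ref{lem:kkt}, this proves \eqref{eq:outer}.

We must have $\bar\lambda+\mu>0$, since otherwise \eqref{eq:outer} would exclude the achievable pair $(0,\log(1+P_2))$. So every $(R_1,R)\in\mathcal C$ satisfies $R_1+R\le\min\{F_2,F_3\}$. As $F_1=R$ and $q=0$, this pair satisfies \eqref{eq:in1}--\eqref{eq:in3} for the regular input, and it belongs to $\mathcal R$.\hfill$\square$

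\begin{thebibliography}{99}
\bibitem{DMT} N. Devroye, P. Mitran, and V. Tarokh, ``Achievable rates in cognitive radio channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 5, 2006.
\bibitem{JV} A. Jovi\v{c}i\'c and P. Viswanath, ``Cognitive radio: An information-theoretic perspective,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 9, 2009.
\bibitem{WVA} W. Wu, S. Vishwanath, and A. Arapostathis, ``Capacity of a class of cognitive radio channels: Interference channels with degraded message sets,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 11, 2007.
\bibitem{RTD} S. Rini, D. Tuninetti, and N. Devroye, ``Inner and outer bounds for the Gaussian cognitive interference channel and new capacity results,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 2, 2012; numbering as in arXiv:1010.5806.
\bibitem{MYK} I. Mari\'c, R. Yates, and G. Kramer, ``Capacity of interference channels with partial transmitter cooperation,'' \emph{IEEE Trans. Inf. Theory}, vol. 53, no. 10, 2007.
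\bibitem{RKG} S. Rini, E. Kurniawan, and A. Goldsmith, ``Primary rate-splitting achieves capacity for the Gaussian cognitive interference channel,'' arXiv:1204.2083, 2012.
\bibitem{MGKS} I. Mari\'c, A. Goldsmith, G. Kramer, and S. Shamai, ``On the capacity of interference channels with one cooperating transmitter,'' \emph{Eur. Trans. Telecommun.}, vol. 19, no. 4, 2008.
\bibitem{Jiang} J. Jiang, I. Mari\'c, A. Goldsmith, S. Shamai, and S. Cui, ``On the capacity of a class of cognitive Z-interference channels,'' arXiv:1007.1811, 2010.
\bibitem{VV} M. Vaezi and M. Vu, ``Superposition coding-based bounds and capacity for the cognitive Z-interference channels,'' arXiv:1101.1920, 2011.
\bibitem{RTDZ} S. Rini, D. Tuninetti, and N. Devroye, ``A new capacity result for the Z-Gaussian cognitive interference channel,'' arXiv:1102.3226, 2011.
\bibitem{Costa83} M. H. M. Costa, ``Writing on dirty paper,'' \emph{IEEE Trans. Inf. Theory}, vol. 29, no. 3, 1983.
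\bibitem{PV} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{PP} M. Payar\'o and D. P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 55, no. 8, 2009; arXiv:0903.1945.
\bibitem{Costa85} M. H. M. Costa, ``A new entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 6, 1985.
\bibitem{Villani} C. Villani, ``A short proof of the `concavity of entropy power','' \emph{IEEE Trans. Inf. Theory}, vol. 46, no. 4, 2000.
\bibitem{RPD} G. Reeves, H. D. Pfister, and A. Dytso, ``Mutual information as a function of matrix SNR for linear Gaussian channels,'' in \emph{Proc. IEEE ISIT}, 2018.
\bibitem{WSS} H. Weingarten, Y. Steinberg, and S. Shamai, ``The capacity region of the Gaussian multiple-input multiple-output broadcast channel,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 9, 2006.
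\bibitem{GN} A. Gohari and C. Nair, ``Outer bounds for multiuser settings: The auxiliary receiver approach,'' \emph{IEEE Trans. Inf. Theory}, vol. 68, no. 2, 2022.
\bibitem{BPPS} R. Bustin, M. Payar\'o, D. P. Palomar, and S. Shamai, ``On MMSE crossing properties and implications in parallel vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 2, 2013.
\end{thebibliography}

\end{document}
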